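# LÉVY'S INEQUALITY WITHOUT ORDER: MAXIMAL AND LOCAL DEVIATIONS OVER VAPNIK–CHERVONENKIS CLASSES

Claude

*Autonomous unpublished manuscript*

We prove that the maximal inequalities of Lévy and Ottaviani hold over every Vapnik–Chervonenkis class, in every separable Banach space, with an arbitrarily small loss $\delta$ in the level. The cost in probability is a factor $(1/\delta)^{O(V)}$, where $V$ is the dimension of the class, and this order is best possible. Consequences include a comparison theorem for local deviations of empirical processes, almost sure laws with exact constants, and Gaussian concentration uniformly over the class.

*AMS 2020 subject classifications.* Primary 60E15, 60B11; secondary 60F15, 62G30.

*Key words and phrases.* Maximal inequality, VC class, empirical process, oscillation modulus, Hoeffding decomposition, concentration of measure.

## 0. Introduction

This paper compares the maximum of a set-indexed sum with the single sum over the whole index set. The local theory of multivariate empirical processes in Stute (1984) rests on such a comparison. For the empirical process $\alpha_n$ of a distribution function $H$ on $[0,1]^d$ with uniform marginals, small $H(\mathbf a)$ and large enough $s$, his Lemma 1.2 gives

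$$\mathbb P\Big(\sup_{\mathbf 0\le \mathbf t\le \mathbf a}\alpha_n(\mathbf t)>s\sqrt{H(\mathbf a)}\Big)\le C(\delta)\,\mathbb P\Big(\alpha_n(\mathbf a)\ge s(1-2\delta)^d\sqrt{H(\mathbf a)}\Big).\tag{0.1}$$

The two levels can be made arbitrarily close, and this is what produces exact limit laws. A constant in front of the probability disappears in a Borel–Cantelli argument, whereas a constant in the level remains in the limit.

The proof of (0.1), like those of Kiefer (1961) and Wichura (1969), takes the coordinates one at a time and conditions on a first passage. For discs, half-spaces or simplices no first passage is available. Later work on general classes therefore bounded the supremum by explicit exponentials, using entropy. See Alexander (1984) and Talagrand (1994), and for the resulting laws of the logarithm Giné and Guillou (2002) and Mason (2004).

A comparison with the tail of the full sum, whatever that tail may be, has been harder to obtain. For Vapnik–Chervonenkis (VC) classes $\mathcal A$ of dimension $V$, Krawczyk (1996) treated Gaussian vectors by majorizing measures; see also Latała (1999). As an application of their proof of the Bernoulli conjecture, Bednorz and Latała (2014, Theorem 8.2) showed that for independent symmetric vectors $X_i$ in a Banach space,

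$$\mathbb P\Big(\sup_{A\in\mathcal A}\Big\|\sum_{i\in A}X_i\Big\|\ge u\Big)\le K(V)\,\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge u/K(V)\Big).\tag{0.2}$$

To our knowledge this is the strongest result so far. Because of the constant in the level, it gives orders of magnitude but not exact limits.

We show that the near equality of levels in (0.1) does not depend on order. For every VC class, the level $u/K(V)$ in (0.2) can be replaced by $(1-\delta)u$. This follows from a maximal inequality of Doob's type for arbitrary functions of independent variables. Its proof uses neither the Bernoulli theorem nor chaining.

Section 1 states the maximal inequalities and shows that their form is optimal. Section 2 contains the counterpart of (0.1) for general classes and distributions. Almost sure results follow in Section 3, and concentration inequalities in Section 4. The main proofs are collected in Section 5.

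Throughout, $V\ge1$ is an integer and $\mathcal A$ is a nonempty class of sets of *dimension* at most $V$. This means that no set $J$ of $V+1$ points is shattered, i.e., has all its subsets of the form $A\cap J$ with $A\in\mathcal A$. Unless stated otherwise, the members of $\mathcal A$ are subsets of $[n]=\{1,\dots,n\}$, and $\max_A$ extends over $\mathcal A$. We take $0<\delta<1$ and put $\rho=1-\delta$. The letter $C$ denotes absolute constants.

Let $\sigma_A\in\{-1,1\}^n$ be equal to $1$ exactly on $A$. Products of vectors are coordinatewise, and $x^I=\prod_{i\in I}x_i$. The vector $\varepsilon$ is uniform on the cube $\{-1,1\}^n$. A function $g$ on the cube is identified with its multilinear extension. Thus for $z\in[-1,1]^n$ we have $g(z)=\mathbb Eg(\zeta)$, where the $\zeta_i$ are independent signs with means $z_i$. Banach spaces are real and separable, and $\ell$ denotes a continuous linear functional.

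## 1. Maximal inequalities

Let $X_1,\dots,X_n$ be independent random vectors in a Banach space. Write $S(A)=\sum_{i\in A}X_i$ and $S=S([n])$. We say that a class of weights $\mathcal W\subset[-1,1]^n$ has dimension at most $V$ if, for each $t\in\mathbb R^n$, the sets $\{i:w_i>t_i\}$, $w\in\mathcal W$, form a class of dimension at most $V$. This is the usual VC-subgraph condition. It holds for $\mathcal W=\{1_A:A\in\mathcal A\}$.

**THEOREM 1.1.** *If the $X_i$ are symmetric, then for all $u\ge0$*

$$\mathbb P\big(\max_A\|S(A)\|>u\big)\le(100/\delta)^{4V+2}\;\mathbb P\big(\|S\|>(1-\delta)u\big).\tag{1.1}$$

*More generally, if $\mathcal W$ has dimension at most $V$ and $K$ is closed and convex, then*

$$\mathbb P\Big(\rho\sum_iw_iX_i\notin K\ \text{ for some }w\in\mathcal W\Big)\le(100/\delta)^{4V+2}\;\mathbb P(S\notin K).\tag{1.2}$$

No moments are assumed, and the constant does not depend on $n$ or on the space. Without symmetry there is a correction term, which involves only one-dimensional projections.

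**THEOREM 1.2.** *Let $\delta\le1/2$. Suppose that $v\ge0$ and $\beta>0$ satisfy $\mathbb P(\ell(S(J))\ge-v)\ge\beta$ for all $J\subset[n]$ and $\|\ell\|\le1$. Then for all $u\ge0$*

$$\mathbb P\big(\max_A\|S(A)\|>u\big)\le\beta^{-2}(100/\delta)^{4V+2}\;\mathbb P\big(\|S\|>(1-\delta)u-v\big).\tag{1.3}$$

Both theorems come from an inequality for functions of independent variables $\xi_1,\dots,\xi_n$ with values in arbitrary measurable spaces. Call a square integrable function *canonical on $I$* if it depends only on $(\xi_i)_{i\in I}$ and has integral zero in each of these variables. Every square integrable $f=f(\xi_1,\dots,\xi_n)$ has an orthogonal Hoeffding decomposition $f=\sum_{I\subset[n]}f_I$, with $f_I$ canonical on $I$.

**THEOREM 1.3.** *For each $I\subset[n]$, let $m_I(A)$ be a real function of $A\in\mathcal A$ which depends only on $A\cap I$ and satisfies $|m_I|\le\rho^{|I|}$. Then*

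$$\mathbb E\max_A\Big|\sum_Im_I(A)f_I\Big|^2\le(100/\delta)^{4V}\,\mathbb Ef^2.\tag{1.4}$$

Two special cases will be used. For the first, retain each $\xi_i$ with $i\in A$ independently with probability $\rho$, and replace all variables not retained by independent copies. Let $T_Af$ be the conditional expectation, given $\xi$, of the resulting value of $f$. Its multipliers are $\rho^{|I|}1_{\{I\subset A\}}$, so

$$\mathbb E\max_A(T_Af)^2\le(100/\delta)^{4V}\,\mathbb Ef^2.\tag{1.5}$$

For $\delta=0$ one would have $T_Af=\mathbb E(f\mid\xi_i,\,i\in A)$. Thus (1.5) is Doob's inequality for a family of $\sigma$-fields which need not be nested.

For the second, take $\xi=\varepsilon$ and $m_I(A)=\rho^{|I|}\sigma_A^I$. For every $g$ on the cube,

$$\mathbb E\max_Ag(\rho\sigma_A\varepsilon)^2\le(100/\delta)^{4V}\,\mathbb Eg(\varepsilon)^2.\tag{1.6}$$

The loss $\delta$ cannot be avoided, even for $V=1$. Let $X_i=\varepsilon_i$, $n\ge2$, and let $\mathcal A$ consist of the sets with at least $n-1$ elements. Then $\max_A|S(A)|>n-3/2$ has probability at least $n2^{-n}$, while $|S|>n-3/2$ has probability $2^{1-n}$. The next result is quantitative.

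**PROPOSITION 1.4.** *Let $\Gamma$ be the smallest constant which can replace $(100/\delta)^{4V+2}$ in (1.1) for a given class $\mathcal A$ and all real symmetric summands.*

(a) *If $\mathcal A$ shatters $V$ points, then $\Gamma\ge\frac12\exp(\rho^2V/8)$.*

(b) *For all $V$ and $\delta\le1/16$ there is a class of dimension $V$ with $\Gamma\ge\frac14(6\delta)^{-V/4}$.*

PROOF. (a) Put $X_i=\varepsilon_i$ on the shattered set and $X_i=0$ elsewhere. Then $\max_A|S(A)|\ge V/2$ always. Let $u\uparrow V/2$ and use Hoeffding's inequality.

(b) Let $n=\lceil V/(4\delta)\rceil$ and $X_i=\varepsilon_i$, and let $\mathcal A$ consist of the sets with at least $n-V$ elements. Since $\delta n<V/2$, we can choose $u<n-V$ with $\rho u\ge n-3V/2$. The left side of (1.1) is at least $2^{-n}\binom nV$. The probability on the right is at most $2^{1-n}\sum_{j<3V/4}\binom nj$. For $j<V$,

$$\binom nj\Big/\binom n{j+1}\le\frac V{n-V}\le6\delta<\frac12 .$$

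Hence the last sum is at most $2(6\delta)^{V/4}\binom nV$. □

By (a), an inequality of the form (1.1), for any one value of $\delta$, characterizes VC classes. By (b), for small $\delta$ the logarithm of the best constant over classes of dimension $V$ has exact order $V\ln(1/\delta)$. We do not determine the best numerical factor in the exponent.

## 2. Local deviations

Let $\xi_1,\xi_2,\dots$ be independent with an arbitrary common law $\mu$. Let $\mu_n$ be the empirical measure and $\alpha_n=n^{1/2}(\mu_n-\mu)$. In this section $\mathcal A$ is a countable class of measurable subsets of the sample space, of dimension at most $V$. For a measurable window $Q$, put

$$\omega_n(Q)=\sup\{|\alpha_n(A)|:A\in\mathcal A,\ A\subset Q\},\qquad\sup\emptyset=0.$$

**THEOREM 2.1.** *Let $\delta<1/5$. Let $(n_k,Q_k,u_k)$ be any countable family of sample sizes, windows and positive levels with $\mu(Q_k)\le\delta$ and $u_k\ge\sqrt{\mu(Q_k)}$. Then*

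$$\begin{aligned}&\mathbb P\big(\omega_{n_k}(Q_k)>u_k\text{ for some }k\big)\\&\qquad\le(100/\delta)^{20V+4}\;\mathbb P\big(|\alpha_{n_k}(Q_k)|>(1-5\delta)u_k\text{ for some }k\big).\end{aligned}\tag{2.1}$$

For a single window and $u=s\sqrt{\mu(Q)}$, this is the two-sided form of (0.1), now for every VC class, every distribution and every $s\ge1$.

For several windows, the right side of (2.1) is the probability of a union, and not a sum of probabilities. The windows may overlap in any way, and no entropy condition is imposed on them. Almost sure results therefore require neither a grid in the sample space nor a subsequence of sample sizes.

## 3. Asymptotic results

We first keep the setting of Section 2.

**THEOREM 3.1.** *Let $\mathcal Q_n$ be nonempty countable families of windows, and let $b_n(Q)>0$. Assume that $\mu(Q)\to0$ and $\sqrt{\mu(Q)}/b_n(Q)\to0$, uniformly in $Q\in\mathcal Q_n$. Then with probability one*

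$$\limsup_{n\to\infty}\sup_{Q\in\mathcal Q_n}\frac{\omega_n(Q)}{b_n(Q)}\le\limsup_{n\to\infty}\sup_{Q\in\mathcal Q_n}\frac{|\alpha_n(Q)|}{b_n(Q)}.\tag{3.1}$$

*Equality holds if $\mathcal Q_n\subset\mathcal A$ for all $n$.*

PROOF. By the Hewitt–Savage law the right side is a constant $c$, which we may assume finite. Given $t>c$, choose $\delta$ with $(1-5\delta)t>c$. For large $N$, Theorem 2.1 applies to the triples $(n,Q,tb_n(Q))$ with $n\ge N$ and $Q\in\mathcal Q_n$. The right side of (2.1) tends to zero as $N\to\infty$, so the left side of (3.1) is at most $t$. The last assertion is clear. □

For example, take cubes of side $a_n$ as windows. The right side of (3.1) then measures the maximal deviation of the naive kernel density estimator from its mean. The theorem says that including the ellipsoids or simplices inside these cubes leaves the upper limit unchanged. This requires no regularity of $a_n$ and no lower bound on $na_n^d$.

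There is a corresponding result for triangular arrays. Let $X_{ni}$, $1\le i\le n$, take values in a Banach space $B_n$, and assume that the columns $(X_{ni})_{n\ge i}$, $i\ge1$, are independent. Put $S_n(A)=\sum_{i\in A,\,i\le n}X_{ni}$ and $S_n=S_n(\mathbb N)$.

**THEOREM 3.2.** *Let $\mathcal A$ be a VC class of subsets of $\mathbb N$. Assume either that*

(i) *each column has a symmetric law, or that*

(ii) *all $\ell(X_{ni})$ are centered and $v_n^2=\sup_{\|\ell\|\le1}\sum_{i\le n}\mathbb E\,\ell(X_{ni})^2\to0$.*

*If $\limsup_n\|S_n\|\le c$ almost surely for a constant $c$, then $\limsup_n\max_A\|S_n(A)\|\le c$ almost surely.*

PROOF. Set $X_{ni}=0$ for $i>n$. Regard $(X_{ni})_{N\le n\le M}$ as the $i$th summand in $B_N\times\dots\times B_M$, with the maximum norm. A functional of norm at most one on this space has the form $\sum_n\ell_n$ with $\sum_n\|\ell_n\|\le1$. Hence Theorem 1.2 applies with $\beta=1/2$: take $v=0$ in case (i) and, by Cantelli's inequality, $v=\sup_{n\ge N}v_n$ in case (ii). Letting $M\to\infty$, we obtain

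$$\mathbb P\Big(\sup_{n\ge N}\max_A\|S_n(A)\|>u\Big)\le4(100/\delta)^{4V+2}\,\mathbb P\Big(\sup_{n\ge N}\|S_n\|>\rho u-v\Big).$$

For $u>c$, choose $\delta\le1/2$ with $\rho u>c$ and let $N\to\infty$. □

The device of stacking the rows is that of Bednorz and Latała (2014, Corollary 8.3), who obtained the case $c=0$ for normalized symmetric sums.

Taking $X_{ni}=X_i/b_n$, we see that the upper bound in every law of the iterated logarithm for symmetric vectors holds uniformly over a VC class, with the same constant. One need not know the value of that constant. After conditioning on the design, the same applies to kernel-weighted sums of independent symmetric regression errors, uniformly over a VC class of subpopulations.

## 4. Further applications

For Lipschitz functions the loss $\delta$ can be removed from expectations. On the cube write $\Delta_if(x)=f(x)-f(\tau_ix)$, where $\tau_i$ changes the sign of the $i$th coordinate.

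**THEOREM 4.1.** *If $v\ge0$ and $\sum_i(\Delta_if)_+^2\le v^2$ everywhere on the cube, then*

$$\mathbb E\max_Af(\sigma_A\varepsilon)\le\mathbb Ef(\varepsilon)+Cv\sqrt V.\tag{4.1}$$

**COROLLARY 4.2.** *Let $G$ be standard Gaussian in $\mathbb R^n$.*

(a) *If $F$ is $1$-Lipschitz for the Euclidean norm, then*

$$\mathbb E\max_A|F(\sigma_AG)-\mathbb EF(G)|\le C\sqrt V.\tag{4.2}$$

(b) *Let $X_i=\varepsilon_ix_i$ for all $i$, or $X_i=G_ix_i$ for all $i$, where the $x_i$ lie in a Banach space. Put $s^2=\sup_{\|\ell\|\le1}\sum_i\ell(x_i)^2$. Then*

$$\mathbb E\max_A\|S(A)\|\le\mathbb E\|S\|+Cs\sqrt V.\tag{4.3}$$

PROOF. We first show that

$$\mathbb E\max_AF(\sigma_AG)\le\mathbb EF(G)+C\sqrt V.\tag{4.4}$$

By convolution we may assume that $F$ has bounded second derivatives. On $\{-1,1\}^{n\times m}$ put $f(x)=F\big((m^{-1/2}\sum_jx_{ij})_{i\le n}\big)$. Taylor's formula gives $\sum_{i,j}(\Delta_{ij}f)^2\le4+o(1)$ uniformly as $m\to\infty$. The sets $A\times[m]$ form a class of dimension at most $V$. Thus (4.4) follows from (4.1), the central limit theorem and uniform integrability.

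For (a), apply (4.4) to $|F-\mathbb EF(G)|$. This function is $1$-Lipschitz, and its mean is at most one by the Gaussian Poincaré inequality.

For (b), let $f(y)=\|\sum_iy_ix_i\|$, which is $s$-Lipschitz. If $y$ is in the cube and $\ell$ is a norming functional for $\sum_iy_ix_i$, then $\Delta_if(y)\le2y_i\ell(x_i)$. So (4.1) applies with $v=2s$. Now use $2S(A)=S+\sum_i(\sigma_A)_iX_i$, together with (4.1) or (4.4). □

A union bound gives (4.2) only with a factor of order $\sqrt{\ln n}$. In (4.3) the point is the coefficient one in front of $\mathbb E\|S\|$. The example in Proposition 1.4(a) shows that the second term has the right order.

On the real line, (4.3) and symmetrization give the classical bound $\mathbb E\sup_A|\alpha_n(A)|\le C\sqrt V$ (Dudley, 1978; Haussler, 1995). The present proof of it uses no covering numbers.

## 5. Proofs

The proof of Theorem 1.3 uses two published facts.

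(F1) A subset $\mathcal T$ of a cube, of dimension at most $V$ when viewed as a class of sets, spans at most $V|\mathcal T|$ edges of the cube (Haussler, Littlestone and Warmuth, 1994; see also Haussler, 1995).

(F2) If $g$ has degree at most $k$ on the cube, then $\mathbb Eg^4\le9^k(\mathbb Eg^2)^2$ (Bonami, 1970).

Every function on a class of dimension $V$ is a polynomial of degree at most $V$; see Smolensky (1997). That algebraic fact gives no usable bound on the coefficients. Our first two lemmas provide one, at the price of doubling the degree. The first compares a signed measure with its projections, a viewpoint familiar from population recovery (Moitra and Saks, 2013).

**LEMMA 5.1.** *Let $\mathcal T\subset\{-1,1\}^I$ have dimension at most $V$. Put $s=|I|$ and $q=\min(s,2V)$. Every $m:\mathcal T\to[-1,1]$ can be written as*

$$m(y)=\sum_{J\subset I,\ |J|=q}h_J(y|_J),\qquad y\in\mathcal T,\tag{5.1}$$

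*with functions $h_J:\{-1,1\}^J\to[-1,1]$.*

PROOF. For $s\le2V$, extend $m$ by zero. Let $s>2V$, and let $\nu$ be a signed measure on $\mathcal T$. Write $\nu_J$ for its projection to $\{-1,1\}^J$, and put $N(J)=\sum_y|\nu_J(y)|$.

Deleting a coordinate $i\in J$ merges the endpoints of each edge in direction $i$. Since $|a|+|b|-|a+b|\le2\min(|a|,|b|)$,

$$\sum_{i\in J}\big[N(J)-N(J\setminus\{i\})\big]\le2\sum_{\text{edges }\{y,y'\}}\min\big(|\nu_J(y)|,|\nu_J(y')|\big)=2\int_0^\infty e(t)\,dt,$$

where $e(t)$ is the number of edges spanned by $\{y:|\nu_J(y)|>t\}$. This set lies in the projection of $\mathcal T$, so it has dimension at most $V$. By (F1), the right side is at most $2VN(J)$. Therefore

$$(|J|-2V)N(J)\le\sum_{i\in J}N(J\setminus\{i\}).$$

With $N_j=\sum_{|J|=j}N(J)$, summation gives $(j-2V)N_j\le(s-j+1)N_{j-1}$. Apply this for $j=s,s-1,\dots,2V+1$. On each side the coefficients have product $(s-2V)!$, and hence

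$$\sum_y|\nu(y)|=N_s\le N_{2V}.\tag{5.2}$$

The functions of the form (5.1) make up a compact convex set $\mathcal H\subset\mathbb R^{\mathcal T}$, and $\max_{h\in\mathcal H}\int h\,d\nu=N_{2V}$. By (5.2), this maximum is at least $\int m\,d\nu$ for every $\nu$. No linear functional separates $m$ from $\mathcal H$, so $m\in\mathcal H$. □

For $0<r<1$ and $L\subset I$, put $\pi(I,L)=r^{|L|}(1-r)^{|I|-|L|}$.

**LEMMA 5.2.** *In the setting of Lemma 5.1 there are coefficients $c_L$, vanishing for $|L|>2V$, such that $m(y)=\sum_{L\subset I}c_Ly^L$ on $\mathcal T$ and*

$$\sum_{L\subset I}\frac{c_L^2}{\pi(I,L)}\le r^{-4V}(1-r)^{-3s}.\tag{5.3}$$

PROOF. Expand $h_J(y)=\sum_{L\subset J}a_{JL}y^L$. By Parseval's identity, $\sum_La_{JL}^2\le1$. Put $c_L=\sum_{J\supset L}a_{JL}$. If $|L|=l\le q$, the number of terms in this sum is

$$\binom{s-l}{q-l}\le r^{-(q-l)}(1-r)^{-s},$$

because a binomial probability is at most one. By Cauchy–Schwarz,

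$$\frac{c_L^2}{\pi(I,L)}\le r^{-q}(1-r)^{-2s}\sum_{J\supset L}a_{JL}^2.$$

Sum over $L$, and use $\binom sq\le r^{-q}(1-r)^{-s}$ and $q\le2V$. □

Now fix $\mathcal A$ and the law of $\xi=(\xi_1,\dots,\xi_n)$. Let $\Lambda$ be the smallest constant such that

$$\mathbb E\max_A\Big|\sum_{|L|\le2V}\sigma_A^L\,g_L\Big|^2\le\Lambda\sum_{|L|\le2V}\mathbb Eg_L^2\tag{5.4}$$

whenever each $g_L$ is canonical on $L$. By orthogonality, $1\le\Lambda\le|\mathcal A|<\infty$. The next lemma reduces all orders to orders at most $2V$. It uses a random restriction of the variables, a standard tool in Boolean analysis (Linial, Mansour and Nisan, 1993).

**LEMMA 5.3.** *Suppose that $m_I(A)$ depends only on $A\cap I$ and that $|m_I|\le1$. Then for $0<r<1$*

$$\mathbb E\max_A\Big|\sum_Im_I(A)f_I\Big|^2\le\Lambda\,r^{-4V}\sum_I(1-r)^{-3|I|}\,\mathbb Ef_I^2.\tag{5.5}$$

PROOF. Apply Lemma 5.2 on each $I$ to write $m_I(A)=\sum_{L\subset I}c_{IL}\sigma_A^L$. Let the random set $R$ contain each $i\in[n]$ independently with probability $r$, so that $\mathbb P(I\cap R=L)=\pi(I,L)$. For $L\subset R$ define

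$$g_{R,L}=\sum_{I:\ I\cap R=L}\frac{c_{IL}}{\pi(I,L)}\,f_I.$$

This function does not depend on $A$, and it vanishes if $|L|>2V$. For every $A\in\mathcal A$,

$$\sum_Im_I(A)f_I=\mathbb E_R\sum_{L\subset R}\sigma_A^L\,g_{R,L}.$$

Given $R$ and $(\xi_i)_{i\notin R}$, the function $g_{R,L}$ is canonical on $L$. So (5.4) may be applied conditionally. By Jensen's inequality and orthogonality, the left side of (5.5) is at most

$$\Lambda\,\mathbb E_R\sum_{L\subset R}\mathbb Eg_{R,L}^2=\Lambda\sum_I\mathbb Ef_I^2\sum_{L\subset I}\frac{c_{IL}^2}{\pi(I,L)}.$$

Now use (5.3). □

It remains to bound $\Lambda$. We square a polynomial and use Lemma 5.3 to bring its degree down again, which bounds $\Lambda^2$ by a multiple of $\Lambda$. The idea of letting an operator norm control its own square is familiar from Cotlar's (1955) treatment of the Hilbert transform.

We need one more piece of notation. Let $\xi'$ be an independent copy of $\xi$. For a sign vector $x$, let $\xi[x]$ have $i$th coordinate $\xi_i$ if $x_i=1$ and $\xi_i'$ if $x_i=-1$. Exchanging $\xi_i$ and $\xi_i'$ for all $i$ with $\varepsilon_i=-1$ preserves the law of $(\xi,\xi')$ and turns $\xi[x]$ into $\xi[\varepsilon x]$.

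**LEMMA 5.4.** $\Lambda\le2^{22V}$.

PROOF. Suppose first that $\xi=\varepsilon$, and call the constant $\Lambda_0$ in this case. It is the supremum of $\mathbb E\max_Ag(\sigma_A\varepsilon)^2$ over polynomials $g$ of degree at most $2V$ with $\mathbb Eg^2=1$.

For such a $g$, the function $f=g^2$ on the cube has degree at most $4V$, and $f(\sigma_A\varepsilon)=\sum_I\sigma_A^If_I(\varepsilon)$. Lemma 5.3 with $r=1/4$, followed by (F2), gives

$$\big(\mathbb E\max_Ag(\sigma_A\varepsilon)^2\big)^2\le\mathbb E\max_Af(\sigma_A\varepsilon)^2\le\Lambda_0\,4^{4V}(4/3)^{12V}\,9^{2V}\le2^{20V}\Lambda_0.$$

Taking the supremum over $g$, we get $\Lambda_0^2\le2^{20V}\Lambda_0$. Since $\Lambda_0$ is finite, $\Lambda_0\le2^{20V}$.

For general $\xi$, let $g_L$ be as in (5.4), and put

$$D_L=\sum_{x\in\{-1,1\}^L}x^L\,g_L(\xi[x]).$$

Because $g_L$ is canonical, $\mathbb E(D_L\mid\xi)=g_L$, and the terms of this sum are orthogonal. Hence $\mathbb ED_L^2=2^{|L|}\mathbb Eg_L^2$. The exchange described above shows that $(D_L)_L$ and $(\varepsilon^LD_L)_L$ have the same law. By Jensen's inequality and the first case, applied given $(\xi,\xi')$,

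$$\mathbb E\max_A\Big|\sum_L\sigma_A^Lg_L\Big|^2\le\mathbb E\max_A\Big|\sum_L\sigma_A^L\varepsilon^LD_L\Big|^2\le2^{20V}2^{2V}\sum_L\mathbb Eg_L^2.\qquad\square$$

PROOF OF THEOREM 1.3. Apply Lemma 5.3 to the multipliers $\rho^{-|I|}m_I$ and the components $\rho^{|I|}f_I$, with $r=\delta/2$. Since $(1-r)^3\ge\rho^2$, the left side of (1.4) is at most $2^{22V}(2/\delta)^{4V}\mathbb Ef^2$. Finally, $2^{26}<100^4$. □

To pass to tail probabilities we use a standard fourth moment estimate.

**LEMMA 5.5.** *Let $0<\kappa\le1/2$, and let $W$ be a finite sum of independent centered variables $W_i$. Suppose that each $W_i$ is either zero or takes two values, each with probability at least $\kappa$. Then $\mathbb P(W\ge0)\ge\kappa/8$.*

PROOF. We may assume $\mathbb EW^2=1$. Since $W_i^2\le\mathbb EW_i^2/\kappa$, we have $\mathbb EW^4\le\max(3,1/\kappa)\le2/\kappa$. Hölder's inequality gives $(\mathbb E|W|)^2\ge1/\mathbb EW^4\ge\kappa/2$. On the other hand, $\mathbb E|W|=2\mathbb EW_+\le2\,\mathbb P(W\ge0)^{1/2}$. □

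PROOF OF THEOREM 1.1. It suffices to prove (1.2), since (1.1) is the case of indicator weights and the ball of radius $\rho u$. We may assume $K\ne\emptyset$. By symmetry and conditioning, we may also assume $X_i=\varepsilon_ix_i$ with fixed $x_i$. On the cube, let $g(y)$ be the indicator of $\sum_iy_ix_i\notin K$.

Let $U_i$ be independent and uniform on $[-1,1]$, and put $A(w)=\{i:w_i>U_i\}$. The coordinates of $\sigma_{A(w)}$ are independent with means $w_i$. By multilinearity, $g(\rho w\varepsilon)=\mathbb E_U\,g(\rho\sigma_{A(w)}\varepsilon)$. For fixed $U$, the sets $A(w)$ form a class of dimension at most $V$. Jensen's inequality and (1.6) therefore give

$$\mathbb E\sup_{w\in\mathcal W}g(\rho w\varepsilon)^2\le(100/\delta)^{4V}\,\mathbb P(S\notin K).\tag{5.6}$$

Fix $\varepsilon$ and $w$ such that $z=\rho\sum_iw_i\varepsilon_ix_i\notin K$. Choose $\ell$ with $\ell(z)>\sup_K\ell$. Let $\zeta_i$ be independent signs with means $\rho w_i\varepsilon_i$. Each sign takes both values with probability at least $\delta/2$, so by Lemma 5.5

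$$g(\rho w\varepsilon)\ge\mathbb P_\zeta\Big(\sum_i\zeta_i\ell(x_i)\ge\ell(z)\Big)\ge\delta/16.$$

Now (1.2) follows from (5.6) and Chebyshev's inequality. □

PROOF OF THEOREM 1.2. Take $\xi_i=X_i$, and let $f$ be the indicator of $\|S\|>\rho u-v$. Fix values of the $X_i$ and a set $A\in\mathcal A$ with $\|S(A)\|>u$. Choose $\|\ell\|\le1$ with $\ell(S(A))>u$.

Let $R\subset A$ be the set of retained indices in the definition of $T_Af$. By Lemma 5.5, $\ell(S(R))>\rho u$ with probability at least $\delta/8$. Given $R$, the sum of the fresh copies has $\ell$-value at least $-v$ with probability at least $\beta$. Hence $T_Af\ge\beta\delta/8$. Apply (1.5) and Chebyshev's inequality. □

PROOF OF THEOREM 2.1. By monotone convergence we may assume that $\mathcal A$ and the family of triples are finite. Put $n=\max_kn_k$, and let $F(\xi)$ be the indicator of the event on the right side of (2.1). Define

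$$g(x)=F(\xi[x]),\qquad\tilde A=\{i\le n:\xi_i\in A\text{ or }\xi_i'\in A\},\qquad M=\max_Ag(\rho\sigma_{\tilde A}).$$

By Sauer's (1972) lemma, $\mathcal A$ has at most $(ej/V)^V$ traces on $j\ge V$ points. The sets $\tilde A$ therefore have at most $(10e)^V<2^{5V}$ traces on any $5V$ indices, and so form a class of dimension at most $5V$.

Exchanging the pairs with $\varepsilon_i=-1$ leaves each $\tilde A$ unchanged and turns $g(x)$ into $g(\varepsilon x)$. Applying (1.6) given $(\xi,\xi')$, we obtain

$$\mathbb EM^2=\mathbb E\max_Ag(\rho\sigma_{\tilde A}\varepsilon)^2\le(100/\delta)^{20V}\,\mathbb EF.\tag{5.7}$$

We claim that $\mathbb E(M\mid\xi)\ge\delta^2/5$ whenever the event on the left side of (2.1) occurs and $F(\xi)=0$. Fix such a $\xi$. There are a triple $(m,Q,u)$ in the family and a set $A\in\mathcal A$ with

$$A\subset Q,\qquad|\alpha_m(A)|>u,\qquad|\alpha_m(Q)|\le u.$$

Write $a=\mu(A)$ and $q=\mu(Q)$, so that $a\le q\le\delta$. Let $\zeta_i$ be independent signs with mean $\rho$, and put $\eta=\xi[\sigma_{\tilde A}\zeta]$. Then $\mathbb E(M\mid\xi)\ge\mathbb E(F(\eta)\mid\xi)$.

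Given $\xi$, the $\eta_i$ are independent, with the following law. With probability $\delta$, $\eta_i$ is chosen from $\xi_i,\xi_i'$ by a fair coin. Otherwise it equals $\xi_i$ if $i\in\tilde A$, and $\xi_i'$ if not. With all indicators evaluated at $\xi_i$, this gives

$$\begin{aligned}\mathbb P(\eta_i\in Q\mid\xi)&=\tfrac\delta2(1_Q+q)+\rho\big[1_A+(1-1_A)(a1_Q+q-a)\big]\\&=q+\rho(1-q)(1_A-a)+(\rho a+\tfrac\delta2)(1_Q-q).\end{aligned}\tag{5.8}$$

Let $Z=m^{-1/2}\sum_{i\le m}(1_Q(\eta_i)-q)$. By (5.8),

$$|\mathbb E(Z\mid\xi)|=\big|\rho(1-q)\alpha_m(A)+(\rho a+\tfrac\delta2)\alpha_m(Q)\big|>(1-4\delta)u.$$

The probability in (5.8) is at most $q$ when $\xi_i\notin Q$. Hence $\operatorname{Var}(Z\mid\xi)\le q+\mu_m(Q)$. Put $t=u\sqrt m$. Since $q\le u^2$ and $|\alpha_m(Q)|\le u$, the integer $m\mu_m(Q)$ is at most $t^2+t$. It is therefore zero if $t<1/2$, and at most $3t^2$ otherwise. In both cases $\operatorname{Var}(Z\mid\xi)\le4u^2$.

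Cantelli's inequality now gives

$$\mathbb P\big(|Z|>(1-5\delta)u\ \big|\ \xi\big)\ge\frac{\delta^2}{4+\delta^2}\ge\frac{\delta^2}5.$$

On this event $F(\eta)=1$, which proves the claim. By (5.7) and Chebyshev's inequality, the left side of (2.1) is at most

$$\big[1+25\delta^{-4}(100/\delta)^{20V}\big]\,\mathbb EF\le(100/\delta)^{20V+4}\,\mathbb EF.\qquad\square$$

PROOF OF THEOREM 4.1. We turn (1.6) into an entropy bound and then integrate along the semigroup, following the method of Otto and Villani (2000).

For each $x$, choose $A(x)\in\mathcal A$ maximizing $f(\sigma_Ax)$. Let $p$ be the density of $\sigma_{A(\varepsilon)}\varepsilon$ with respect to the uniform law. The left side of (4.1) is then $\mathbb E(pf)$.

The operators $P_tg(x)=g(e^{-t}x)$ form a self-adjoint Markov semigroup with generator $-\frac12\sum_i\Delta_i$. For $t>0$, put $p_t=P_tp>0$ and $D(t)=\mathbb E(p_t\ln p_t)\ge0$. By (1.6) with $\delta=1-e^{-t}$,

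$$\mathbb Ep_t^2=\mathbb E\big[(P_tp_t)(\sigma_{A(\varepsilon)}\varepsilon)\big]\le(100/\delta)^{2V}(\mathbb Ep_t^2)^{1/2}.$$

Jensen's inequality yields

$$D(t)\le\ln\mathbb Ep_t^2\le4V\ln\frac{100}{1-e^{-t}}.\tag{5.9}$$

Next, since $\ln(a/b)\ge(a-b)/a$,

$$-D'(t)=\frac14\sum_i\mathbb E(\Delta_ip_t\,\Delta_i\ln p_t)\ge\frac12\,\mathbb E\sum_i\frac{(\Delta_ip_t)_+^2}{p_t}.\tag{5.10}$$

The logarithmic Sobolev inequality on the cube (Gross, 1975) implies that $\mathbb E(h\ln h)\le\frac14\sum_i\mathbb E(\Delta_ih\,\Delta_i\ln h)$ for every positive density $h$. Thus $D\le-D'$. Together with (5.9), this gives

$$D(t)\le CV\ln(2/t)\quad(t\le1),\qquad D(t)\le CVe^{-t}\quad(t\ge1).\tag{5.11}$$

Finally, by symmetry under $\tau_i$, two applications of Cauchy–Schwarz and (5.10),

$$-\frac d{dt}\mathbb E(p_tf)=\frac12\sum_i\mathbb E\big[\Delta_ip_t\,(\Delta_if)_+\big]\le\frac v2\,\mathbb E\Big(\sum_i(\Delta_ip_t)_+^2\Big)^{1/2}\le v\sqrt{-D'(t)}.$$

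Integrate over $(0,\infty)$ and apply Cauchy–Schwarz on each interval $[2^j,2^{j+1}]$. By (5.11),

$$\mathbb E(pf)-\mathbb Ef\le v\sum_{j\in\mathbb Z}\sqrt{2^jD(2^j)}\le Cv\sqrt V.\qquad\square$$
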